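# On the Round Complexity of Partial Fairness and of Differential Privacy with Aborts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meisingseth recently showed that a partially fair ($1/p$-secure) two-party protocol for a differentially private (DP) mechanism keeps the honest party's output private under aborts, at an additive cost of $O(1/p)$ in $\delta$. For $N$ possible outputs, the general protocol of Gordon and Katz takes $O(Np^2)$ rounds, while Cleve's lower bound is $\Omega(p)$. We close this gap for functionalities that give both parties the same output.

First, assuming constant-round secure computation with abort, every such functionality with polynomial range size $N$ has a private, $1/p$-secure protocol with $O(Np\log p)$ rounds. Second, for every $N\ge 3$, some such functionality unconditionally requires $\Omega(Np\log p)$ rounds. Finally, we prove the corresponding lower bound for DP itself. Consider selection among $N$ candidates by the permute-and-flip mechanism on sufficiently many secret-shared votes, with $\varepsilon\le1$ and small $\delta$, and protocols whose views reveal only the output. Keeping the non-aborting output $(\varepsilon,\delta)$-DP with respect to the entire database requires $\Omega((N/\delta)\log(1/\delta))$ rounds, even against fail-stop adversaries with abort probability at most $1/2$. Our protocol matches this bound.

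## 1 Introduction

When two parties compute a DP mechanism [6] with a secure protocol, one of them may learn the result first and then decide whether the other should get it. Meisingseth [12] showed that this decision can damage the privacy of the *public output*, meaning the output of the honest party, even after conditioning on it not being an abort. Fairness prevents the damage, but is in general impossible for two parties [4].

The remedy proposed in [12] is the $1/p$-security of Gordon and Katz [8]. By Theorem 12 of [12], it gives the DP guarantees of fairness with $\delta$ increased by $(e^\varepsilon+1)/p$. Since $\delta$ should be very small, the value of this result depends on how many rounds a given $p$ costs. For a mechanism with $N$ possible outputs and a large domain, the protocol of [8] takes $O(Np^2)$ rounds. With $r$ rounds and constant $\varepsilon$, the increase in $\delta$ is therefore $O(\sqrt{N/r})$. We ask:

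*How small can an $r$-round two-party protocol make the effect of aborts on the public output?*

In the worst case over mechanisms, and for protocols that reveal only the output, the answer is $\Theta((N/r)\log(r/N))$ once $r/N$ is large. Reaching it requires improving both the Gordon–Katz protocol and Cleve's bound.

**Summary of contributions.**

1. We give a private, $1/p$-secure protocol with $O(Np\log p)$ rounds for every two-party functionality with a common output from a range of polynomial size $N$ (Theorem 1). It assumes constant-round secure computation with abort.
2. We show that some such functionality requires $\Omega(Np\log p)$ rounds (Theorem 2). The proof uses no assumptions and only efficient fail-stop adversaries. Already for three outputs, this exceeds Cleve's bound.
3. We prove a lower bound directly on the DP of the public output with respect to the entire database, for a standard selection mechanism (Theorem 3). It applies to all correct protocols whose views reveal only the output, whether or not they are partially fair. It gives $\Omega(N/\delta)$ rounds even if $\varepsilon$ may increase by a small constant.

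**Table 1.** Numbers of rounds. The second row is in the setting of Corollary 2.

| Task | Previous upper bound | Previous lower bound | This work |
|---|---|---|---|
| $1/p$-security, worst case over $N\ge3$ outputs | $O(Np^2)$ [8] | $\Omega(p)$ [4] | $\Theta(Np\log p)$ |
| $(\varepsilon,\delta)$-DP public output for selection | $O(N/\delta^2)$ [8,12] | – | $\Theta((N/\delta)\log(1/\delta))$ |

### 1.1 Technical Overview

At each point of a protocol, a party has a *backup*, which it outputs if the other party stops. Before the real output $s$ is revealed, Gordon and Katz insert uniformly random fake backups. An honest party may end up outputting a fake, so fakes can occupy only a $1/p$ fraction of the rounds. To hide the first real appearance of $s$, each of the $N$ values must appear as a fake about $p$ times. This gives $Np^2$ rounds. We show that $\log p$ fakes per value are sufficient and necessary.

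**Cancelling the advantage of going first.** A party has an advantage when it sees $s$ just before the other party gets it. We balance this by events in which it sees $s$ just before the other party *loses* it. In such an event, called an *echo*, both parties are repeatedly shown $s$ and have it withdrawn.

Someone goes first in an echo too, and that advantage is balanced by longer echoes. The balance is exact when echoes of length $2^k$ have weight $2^{-k-1}$, as in the St. Petersburg game. We stop at length about $p$, where the remaining weight is $O(1/p)$. Each of the $\log p$ levels costs a constant expected number of fakes per value.

**Counting wrong backups.** Restricted to two possible outputs, a protocol behaves like a coin toss. Cleve's argument sums the gains of one attack per round. We index attacks by the number of times that a party has seen a value, and cut the sum off when that number reaches $x$. If the bias is $\Delta$, this shows that with probability $\Omega(1/x)-O(\Delta)$ some party holds the *wrong* value at least $x$ times.

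Summing over $x$ gives $\Omega(\log(1/\Delta))$ wrong backups in expectation. Summing over all pairs of outputs gives the factor $N$. Since each backup is wrong with probability $O(1/p)$, the bound on the rounds follows.

### 1.2 Practical Discussion

The new protocol differs from that of Gordon and Katz only in how the backups are sampled, so it needs no additional cryptography. We have not optimized its constants.

The lower bound limits what partial fairness can offer in multiparty DP. In the setting of Theorem 3, no polynomial number of rounds gives a negligible $\delta$. Where only one party needs the result, the solitary-output functionalities analyzed in [12] avoid this cost.

### 1.3 Related Works

Backups and the telescoping argument are due to Cleve [4], whose bound is tight for coin tossing [13]. Revealing pre-shared, authenticated backups one at a time is the template of [7,8,13].

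Besides their protocol for small ranges, Gordon and Katz [8] give one whose round complexity is $p$ times the size of an input domain. They also show that partial fairness can be impossible when both domain and range are super-polynomial. Their protocols allow different outputs for the two parties, which we do not consider. Beimel et al. [1] treat more than two parties.

Exact compensation for an adversary's advantage appears in the completely fair protocols of Gordon et al. [7], where the simulator compensates by changing its input. Keeping a party unsure whether it holds the longer or the shorter of two sequences is an idea used by Kol and Naor [9] in rational secret sharing. Our hard functionality uses authenticated inputs, as does the impossibility result of [8], and implements them with the code of Cramer et al. [5]. Attacking on one database while behaving honestly on its neighbors follows [2,12].

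### 1.4 Open Directions

Theorem 3 concerns selection. We do not determine the cost for particular additive-noise mechanisms, which are the main subject of [12]. Our upper bound applies to them when their range has polynomial size, but their structure may allow fewer rounds. Theorem 3 also does not cover protocols whose views reveal more than the output.

## 2 Preliminaries and Notation

The security parameter is $\kappa$, and $\mathrm{negl}$ is a negligible function. The parameters $N,p\ge2$ are polynomially bounded in $\kappa$, and statements are for sufficiently large $\kappa$. Adversaries and distinguishers are non-uniform and probabilistic polynomial-time (PPT). Non-uniformity lets us apply a security guarantee to a whole family of attacks, by choosing the worst one for each $\kappa$.

### 2.1 Differential Privacy

A mechanism $\mathcal M$ with range $\mathcal R$ is $(\varepsilon,\delta)$-DP if
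$$\mathbb P(\mathcal M(D)\in S)\le e^\varepsilon\,\mathbb P(\mathcal M(D')\in S)+\delta$$
for all $S\subseteq\mathcal R$ and all $D,D'$ differing in one record. We use two elementary facts.

**Fact 1** ([12, Lemma 5])**.** A mechanism within statistical distance $\zeta$ of an $(\varepsilon,\delta)$-DP mechanism on every input is $(\varepsilon,\delta+(e^\varepsilon+1)\zeta)$-DP.

**Fact 2.** Let $P,Q$ be distributions on $\mathcal R\cup\{\bot\}$ at statistical distance at most $\zeta$, both giving $\mathcal R$ positive mass. Conditioned on $\mathcal R$, their distance is at most $\zeta/\max\{P(\mathcal R),Q(\mathcal R)\}$.

Indeed, if $P(\mathcal R)\ge Q(\mathcal R)$, then $P(S)/P(\mathcal R)-Q(S)/Q(\mathcal R)\le(P(S)-Q(S))/P(\mathcal R)$ for all $S\subseteq\mathcal R$.

### 2.2 Secure Two-party Computation

Parties $P_1,P_2$ hold inputs $D_1,D_2$ and should both obtain the same sample $s\leftarrow\mathcal M(D_1,D_2)$, where $\mathcal M$ is efficiently computable. A round is one message. In an $r$-round protocol, $P_1$ receives the odd-numbered messages and *owns* the odd times, and $P_2$ receives the even-numbered messages and owns the even times.

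For $-1\le i\le r$, the *backup* $c_i$ is what the owner of $i$ outputs if it receives no message after time $i$. So $c_{-1},c_0$ are computed before any interaction, and $c_{r-1},c_r$ are the outputs of a complete run. The owner of $\tau\in\{0,\dots,r-1\}$ *stops at time $\tau$* if it withholds message $\tau+1$. The honest party then outputs $c_{\tau-1}$. We write $\tau=\infty$ for never stopping. A *fail-stop* adversary follows the protocol on its true input, except that it may stop.

The public output under an adversary $\mathcal A$ is $\mathrm{Out}^{\mathcal A}$, and $\mathrm{Out}^{\mathcal A}_{\ne\bot}$ is this output conditioned on not being $\bot$. The *abort probability* of $\mathcal A$ is the maximum of $\mathbb P(\mathrm{Out}^{\mathcal A}=\bot)$ over all inputs. DP *with respect to the entire database* allows the differing record to lie in either $D_1$ or $D_2$.

**Definition 1.** A protocol is *$\delta$-correct* if, on every input, the outputs of an honest run are within statistical distance $\delta$ of $(s,s)$ for $s\leftarrow\mathcal M(D_1,D_2)$. It is *$\delta$-private* if there are simulators $\mathrm{Sim}_b$ such that, on every input, the view of $P_b$ in an honest run is within computational distance $\delta$ of $\mathrm{Sim}_b(D_b,\mathcal M(D_1,D_2))$.

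In the *fair ideal execution*, the adversary either aborts without learning anything, so that the honest party outputs $\bot$, or submits an input, so that both parties receive $s$.

**Definition 2** ([8], as used in [12])**.** A protocol is *$1/p$-secure* if it is $\mathrm{negl}$-correct and every PPT adversary has a PPT simulator in the fair ideal execution with the following property. The pair consisting of the adversary's view and the honest output has computational distance at most $1/p+\mathrm{negl}$ between the two executions.

Only our upper bounds use the following standard assumption (see [10]).

**Assumption 1.** Every efficient two-party functionality has a constant-round protocol that is secure against passive adversaries and secure with abort against active ones.

## 3 A Partially Fair Protocol with Fewer Rounds

Let $|\mathcal R|=N$ and fix an order on $\mathcal R$. We first describe how the backups are sampled from $s$.

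### 3.1 The Schedule

Let $L=\lceil\log_2(8p)\rceil$, and define weights
$$a_k=2^{-k-1}\quad(0\le k<L),\qquad a_L=2^{-L}.$$
They satisfy
$$\sum_{k=0}^L a_k=1,\qquad \sum_{k=0}^L 2^ka_k=\frac{L+2}{2},\qquad \sum_{k>\ell}a_k=a_\ell\ \text{ for }\ell<L.\tag{1}$$

The times $1,\dots,r-2$ are divided into consecutive *phases* $h=0,\dots,L-1$. Phase $h$ consists of a window $I_h$ of
$$m_h=4N(L+2)2^{L-h}$$
consecutive times, with a margin of $2^{L+3}$ times on each side. Hence
$$r\le 2+8N(L+2)2^L+16L\,2^L=O(Np\log p).$$

A *burst* with value $z$, start $t$ and length $y$ *shows* $z$ at its *show times* $t,t+4,\dots,t+4(y-1)$. It belongs to the owner of $t$, who thus sees $z$ at every second turn.

**Definition 3 (Schedule for $s$).** For every phase $h$, every level $k\in\{0,\dots,L\}$ and every object below, include an independent Poisson number of copies of the object, with mean $a_k/m_h$.

1. **Deliveries.** For each $t\in I_h$: a burst with value $s$, start $t$ and length $2^k$.
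2. **Echoes.** Let $d_k=4\cdot2^k-3$. For each integer $t$ such that $t$ or $t-d_k$ lies in $I_h$: a pair of bursts with value $s$. The *short* burst has start $t$ and length $2^k$. The *long* burst has start $t-d_k$ and length $2^{k+1}-1$. A burst starting outside $I_h$ is *muted*: it has show times, but shows nothing.
3. **Short decoys.** For each $t\in I_h$ and $z\neq s$: a burst with value $z$, start $t$ and length $2^k$.
4. **Long decoys.** The same, with length $2^{k+1}-1$.

The *scheduled backup* at time $i$ is $s$ if some delivery has its last show time before $i$. Otherwise it is the least value shown at time $i$, or $\bot$ if none is shown.

The margins keep all show times inside their phase. Since $d_k$ is odd, the two bursts of an echo belong to different parties. The show times of the short burst come immediately after shows number $2^k,\dots,2^{k+1}-1$ of the long burst.

### 3.2 Useful Lemmas

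We use an idealized notion of the owner of a time holding $s$.

- A delivery *covers* its show times and all times after its last show.
- An echo *covers* the show times of its long burst and, if its level is below $L$, those of its short burst. This applies also to muted bursts.

Let $U_i$ be the event that time $i-1$ is not covered.

**Lemma 1 (Cancellation lemma).** *Let $0\le i<r$, and let $V_i$ be the sequence of scheduled backups of the owner of $i$ up to time $i$. For every $v$, the probability $\mathbb P(U_i\text{ and }V_i=v)$ does not depend on $s$.*

*Proof.* The timing of deliveries and echoes does not depend on $s$, so neither does $\mathbb P(U_i)$. Condition on $U_i$. This sets the counts of the objects covering $i-1$ to zero, and leaves all other counts independent and Poisson with their original means.

No delivery now has its last show before $i$. So $V_i$ is a fixed function of the numbers $n(z,t,j)$ of unmuted bursts of this party that have value $z$, start $t$, and exactly $j\ge1$ shows up to time $i$. Each object gives the party at most one burst, so these numbers are independent Poisson variables. It suffices to prove that the mean of $n(z,t,j)$ is the same for $z=s$ as for $z\neq s$.

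Fix $t\in I_h$ with $t\equiv i \pmod 2$, and $1\le j<2^{L+1}$ with $t+4(j-1)\le i$. We measure means in units of $1/m_h$. Put
$$\ell=\lfloor\log_2j\rfloor,\qquad A=\sum_{k:\,2^k\ge j}a_k,\qquad B=\sum_{k\ge\ell}a_k.$$
A burst of length $2^{k+1}-1$ has at least $j$ shows exactly when $k\ge\ell$. There are three cases.

*Case 1: $i=t+4(j-1)$.* Decoys with a given value contribute $A+B$. For the value $s$:

- Short bursts of echoes contribute nothing, since their long bursts cover $i-1$.
- Long bursts contribute $B$. Their short bursts have show times congruent to $t+1$ modulo $4$, while $i-1\equiv t+3$.
- Deliveries contribute $A$, since none of them has finished before $i$.

The total is $A+B$.

*Case 2: $i=t+4(j-1)+2$.* Decoys again contribute $A+B$. For the value $s$:

- Short bursts contribute $A$. Their long bursts have show times congruent to $t-1$ modulo $4$, while $i-1\equiv t+1$.
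- For a long burst of level $k\ge\ell$, time $i-1$ is a show time of its short burst exactly when $j\ge2^k$, that is, when $k=\ell$. So long bursts contribute $\sum_{k>\ell}a_k$ if $\ell<L$, and $a_L$ if $\ell=L$.
- A delivery with at least $j$ shows leaves $i-1$ uncovered exactly when $2^k>j$. So deliveries contribute $\sum_{k>\ell}a_k$.

For $\ell<L$, the total is $A+2\sum_{k>\ell}a_k=A+B$ by (1). For $\ell=L$, it is $A+a_L=A+B$.

*Case 3: $i\ge t+4j$.* The burst has ended and has length exactly $j$. A delivery of this length covers $i-1$. An echo does not, since its two bursts end at adjacent times. So echoes contribute
$$\sum_{k:\,2^k=j}a_k+\sum_{k:\,2^{k+1}-1=j}a_k,$$
and decoys with a given value contribute the same. ∎

Now consider an adversary that sees its own backups in order and chooses a stopping time $\tau$. We compare two experiments.

- In $\mathrm{Real}(s)$, the backups are the scheduled ones, except that $c_{r-1}=c_r=s$. The honest output is $c_{\tau-1}$, or $s$ if $\tau=\infty$.
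- In $\mathrm{Ref}(s)$, the backups are the scheduled ones. The run is *covered* if $\tau=\infty$ or time $\tau-1$ is covered. The honest output is $s$ in a covered run and $\bot$ otherwise.

**Lemma 2.** *For every $s$ and every adversary, the pair (view, honest output) has statistical distance at most $7\cdot2^{-L}$ between $\mathrm{Real}(s)$ and $\mathrm{Ref}(s)$.*

*Proof.* Use the same schedule and adversarial coins in both experiments, and let $\tau$ be the stopping time in $\mathrm{Ref}(s)$. Call an echo *irregular* if it has level $L$ or a muted burst. Let $F_h$ be the event that phases $0,\dots,h-1$ contain no delivery. Each phase has one delivery in expectation, so $\mathbb P(F_h)=e^{-h}$.

Outside $F_L$, the last two scheduled backups equal $s$, so the views and stopping times agree. The outputs then agree if $\tau\in\{0,1,\infty\}$.

Otherwise $\tau-1$ lies in some phase $h$. If a delivery has its last show before $\tau-1$, both outputs are $s$. If not, then $F_h$ holds. Suppose also that phase $h$ has no irregular echo and that no decoy is shown at time $\tau-1$. Then $c_{\tau-1}$ is $s$ if $\tau-1$ is covered and $\bot$ otherwise, so the outputs again agree.

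It remains to bound the two exceptions. At level $k$, at most $2d_k\le8\cdot2^k$ positions give an echo with a muted burst. By (1), the expected number of irregular echoes in phase $h$ is at most $2^{-L}+4(L+2)/m_h$. These echoes are independent of $F_h$.

The expected number of decoys shown at a fixed time of phase $h$ is at most
$$\frac{N-1}{m_h}\sum_k3\cdot2^ka_k=\frac{3(N-1)(L+2)}{2m_h}.$$
Decoys shown at time $\tau-1$ belong to the honest party, whose decoys are independent of $\tau$ and $F_h$ jointly. So this bound also applies at time $\tau-1$, conditioned on $F_h$ and on any value of $\tau$ with $\tau-1$ in phase $h$.

Since $4+\frac32(N-1)\le4N$ and $4N(L+2)/m_h=2^{h-L}$, the experiments differ with probability at most
$$e^{-L}+\sum_{h\ge0}e^{-h}\left(2^{-L}+2^{h-L}\right)\le7\cdot2^{-L}.\qquad∎$$

### 3.3 Security and DP of the Protocol

**Theorem 1.** *Under Assumption 1, every efficient two-party functionality $\mathcal M$ with a common output from a range of polynomial size $N$ has a $\mathrm{negl}$-private, $1/p$-secure protocol with $O(Np\log p)$ rounds. Moreover, the view of any PPT adversary, taken on its own, can be simulated in the fair ideal execution with negligible error.*

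*Proof.* The parties first use Assumption 1 to run a set-up. It samples $s\leftarrow\mathcal M(D_1,D_2)$ and the backups $c_1,\dots,c_r$ of $\mathrm{Real}(s)$. The schedule consists of polynomially many Poisson variables with mean at most $1$, so it can be sampled efficiently with negligible error. The set-up gives the parties additive shares of each $c_i$. The share of the party not owning $i$ carries a one-time authentication tag, whose key goes to the owner.

A party outputs $\bot$ if the set-up does not complete. In round $i$ after the set-up, the owner of $i$ receives the other share of $c_i$. If the share is missing or its tag is invalid, it outputs its latest backup. An honest run ends with both parties outputting $s$.

By sequential composition [3], we may treat the set-up as an ideal call with abort. A party's output from that call is independent of the backups. Except for a negligible probability of forgery, an adversary can only choose its input, abort the set-up, or choose a stopping time. The backups are sampled from $s$ alone, which proves privacy and the last claim of the theorem.

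For $1/p$-security, the simulator records the adversary's input and hands it a random set-up output. If the adversary aborts the set-up, the simulator aborts too. Otherwise it saves the adversary's state. From that state it can run $\mathrm{Ref}(z)$ for any $z$, by computing the incoming shares and tags from the backups. It fixes some $s_0\in\mathcal R$ and proceeds as follows.

1. Run $\mathrm{Ref}(s_0)$. If the run is not covered, abort and output its view.
2. Otherwise submit the recorded input and receive $s$. Run $\mathrm{Ref}(s)$ from the saved state up to $2^L$ times, and output the view of the first covered run.

Fix the saved state, including the adversary's coins. Whether it stops at time $i$ is then determined by $V_i$. By Lemma 1, each view occurs in an uncovered run with the same probability in $\mathrm{Ref}(s_0)$ as in $\mathrm{Ref}(s)$. In particular, the probability $\rho$ of a covered run does not depend on $s$.

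With unlimited repetitions, the simulator would therefore reproduce $\mathrm{Ref}(s)$ exactly. The limit matters with probability $\rho(1-\rho)^{2^L}\le2^{-L}$. By Lemma 2, the total error is at most $8\cdot2^{-L}+\mathrm{negl}\le1/p+\mathrm{negl}$. ∎

*Remark 1.* In the ideal execution of [8], an abort is replaced by a default input. Theorem 1 holds there too: in place of $\bot$, the honest party outputs a sample of $\mathcal M$ on its own input and the default.

**Corollary 1.** *Let $\mathcal M$ in Theorem 1 be $(\varepsilon,\delta_{\mathcal M})$-DP. Let $\mathcal A$ be a PPT adversary with abort probability at most $\gamma<1$, and put $\zeta=(1/p+\mathrm{negl})/(1-\gamma)$. Then $\mathrm{Out}^{\mathcal A}_{\ne\bot}$ is $(\varepsilon,\delta_{\mathcal M}+(e^\varepsilon+1)\zeta)$-DP with respect to the honest party's input. If $\mathcal A$ is fail-stop, this holds with respect to the entire database.*

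*Proof.* Assume $\zeta<1$, as the claim is otherwise trivial. The range has polynomial size, so a distinguisher can test any set of outputs. The real and ideal public outputs thus have statistical distance at most $1/p+\mathrm{negl}$. By Fact 2, their distance after conditioning is at most $\zeta$.

The conditioned ideal output is a mixture of runs of $\mathcal M$ with different corrupted inputs. The weights are independent of the honest input, so the mixture is $(\varepsilon,\delta_{\mathcal M})$-DP in that input.

For a fail-stop adversary, passive security lets us replace the set-up by an ideal call on the true inputs. The simulator then submits the true input, and the conditioned ideal output is $\mathcal M(D_1,D_2)$. Fact 1 gives both claims. ∎

## 4 Lower Bounds from Wrong Backups

### 4.1 Two Possible Outputs

Let $\sigma\in\{-1,1\}$ and $u_{-1},u_0,u_1,\ldots\in\{-1,0,1\}$ be random variables with $u_i=\sigma$ for all $i\ge r-1$. Put $u_\infty=\sigma$. A *stopping rule* for $P_b$ selects a time $\tau\ge0$ owned by $P_b$, or $\tau=\infty$. It decides efficiently whether to stop at $i$ from the values that $P_b$ owns up to $i$. Let $W_b$ be the number of times $i\ge0$ owned by $P_b$ with $u_i=-\sigma$.

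**Lemma 3 (Wrong-backup lemma).** *Suppose that $\mathbb P(u_{-1}\neq0)\le1/2$ and that $|\mathbb E[u_{\tau-1}-\sigma]|\le\Delta$ for every stopping rule of either party. Then for every integer $x\ge1$,*
$$\mathbb P(W_1\ge x)+\mathbb P(W_2\ge x)\ge\frac1{96x}-\frac{3\Delta}2.$$

*Proof.* Let $\pi_b=\mathbb P(W_b\ge x)$. Counting from time $0$, let $T_b$ be the first time at which $P_b$ has held the same nonzero value $x$ times, and let $v_b$ be that value. Then $T_b$ is finite and $\mathbb P(v_b\ne\sigma)\le\pi_b$. Define
$$G_b=\sum_{\substack{0\le i\le T_b\\ i\text{ owned by }P_b}}u_i(u_{i+1}-u_{i-1}).$$
At most $2x-1$ terms are nonzero, so $|G_b|\le4x-2$.

*Step 1: $\mathbb E[G_b]$ is small.* For $v\in\{-1,1\}$ and $1\le j\le x$, let $\tau$ be the time at which $P_b$ holds $v$ for the $j$-th time, if this happens by time $T_b$, and $\infty$ otherwise. Both $\tau$ and $\tau+2$ are stopping rules, so
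$$\left|\mathbb E\left[\mathbf 1\{\tau<\infty\}(u_{\tau+1}-u_{\tau-1})\right]\right|\le2\Delta.$$
Multiplying by $v$ and summing over $v$ and $j$ gives $\mathbb E[G_b]\le4x\Delta$.

*Step 2: after $T_b$, the other party usually holds $\sigma$.* Fix $k\ge0$ and write $u=u_{T_b+2k+1}$. For each sign $v$, consider the rule that stops at $T_b+2k+2$ if $v_b=v$, and never otherwise. These two rules give $\mathbb E[v_b(\sigma-u)]\le2\Delta$. Pointwise,
$$v_b(\sigma-u)\ge\mathbf 1\{u\ne\sigma\}-3\cdot\mathbf 1\{v_b\ne\sigma\},$$
so $\mathbb P(u\ne\sigma)\le2\Delta+3\pi_b$. Hence
$$Y_b:=\#\{0\le k<2x: u_{T_b+2k+1}\ne\sigma\}$$
satisfies $\mathbb E[Y_b]\le4x\Delta+6x\pi_b$.

*Step 3: telescoping.* We claim that, pointwise,
$$G_1+G_2\ge1-|u_{-1}|-8(Y_1+Y_2).\tag{2}$$
Name the parties $b,b'$ so that $T:=T_b$ is smaller than $T':=T_{b'}$. If $Y_b>x$, then (2) follows from $G_1+G_2\ge4-8x$.

Otherwise at least $x$ of the values $u_{T+1},u_{T+3},\dots,u_{T+4x-1}$ equal $\sigma$, so $T'\le T+4x-1$. The terms of $G_1+G_2$ with $0\le i\le T$ sum to $u_Tu_{T+1}-u_{-1}u_0$. The remaining terms have $i=T+1,T+3,\dots,T'$. Replacing their factor $u_i$ by $\sigma$ changes their sum by at most $4Y_b$ and turns it into $\sigma(u_{T'+1}-u_T)$. Therefore
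$$G_1+G_2\ge\sigma u_{T'+1}+u_T(u_{T+1}-\sigma)-|u_{-1}|-4Y_b.$$
The first term is at least $1-2Y_{b'}$ and the second is at least $-2Y_b$. This proves (2).

Taking expectations in (2) gives
$$8x\Delta\ge\tfrac12-64x\Delta-48x(\pi_1+\pi_2),$$
which rearranges to the lemma. ∎

### 4.2 Many Possible Outputs

Let $Z$ be a set of $N\ge2$ outputs. Backups may also take values outside $Z$, such as $\bot$.

**Proposition 1.** *There is a constant $\xi_0>0$ with the following property. Let $0<\theta\le\xi\le\xi_0$, and consider an $r$-round protocol with input distributions $\mu_z$ for $z\in Z$ and $\mu_{zz'}$ for unordered pairs $z\ne z'$. Suppose that each party's input has the same marginal under all of them, and that:*

- *(a) Under $\mu_z$, $\mathbb P(c_i\in Z\setminus\{z\})\le\theta$ for all $-1\le i\le r$.*
- *(b) Except with probability $\xi$, we have $c_{r-1}=c_r=z$ under $\mu_z$, and $c_{r-1}=c_r\in\{z,z'\}$ under $\mu_{zz'}$.*
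- *(c) Under $\mu_{zz'}$, $|\mathbb P(\mathrm{Out}^{\mathcal A}=z)-\mathbb P(\mathrm{Out}^{\mathcal A}=z')|\le\xi$ for every PPT fail-stop $\mathcal A$.*
- *(d) Each party's sequence of backups has computational distance at most $\xi$ between $\mu_{zz'}$ and $\frac12(\mu_z+\mu_{z'})$.*

*Then $r+1\ge (N-1)\ln(1/\xi)/(200\,\theta)$.*

*Proof.* Fix a pair $z,z'$ and run the protocol honestly under $\mu_{zz'}$. Let $u_i$ be $1$ if $c_i=z$, $-1$ if $c_i=z'$, and $0$ otherwise. On the exceptional event in (b), overwrite $u_{r-1}$ and $u_r$ by $1$. Put $\sigma=u_r$ and extend the sequence by $\sigma$.

Stopping at a time $\tau\ge r$ has the same outcome as never stopping. By (c), and allowing for the overwriting, $|\mathbb E[u_{\tau-1}]|\le3\xi$ for every stopping rule, including $\tau=\infty$.

The law of $c_{-1}$ is the same under all the input distributions. Applying (a) under $\mu_z$ and $\mu_{z'}$ gives $\mathbb P(u_{-1}\ne0)\le2\theta+\xi\le1/2$. So Lemma 3 applies with $\Delta=6\xi$.

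Let $J_{b,w}$ be the number of times $0\le i\le r$ owned by $P_b$ with $c_i=w$. Consider the following efficient test on the backups of $P_b$: its last backup is one of $z,z'$, and it holds the other at least $x$ times from time $0$ on. Under $\mu_{zz'}$, the test accepts with probability at least $\mathbb P(W_b\ge x)-\xi$. Under $\mu_z$, it accepts with probability at most $\mathbb P_{\mu_z}(J_{b,z'}\ge x)+\xi$ by (b), and symmetrically under $\mu_{z'}$. By (d) and Lemma 3,
$$\frac12\sum_{b=1}^2\Big(\mathbb P_{\mu_z}(J_{b,z'}\ge x)+\mathbb P_{\mu_{z'}}(J_{b,z}\ge x)\Big)\ge\frac1{96x}-15\xi.$$

Sum over $1\le x\le\xi^{-1/2}$ and write $J_w=J_{1,w}+J_{2,w}$. For small enough $\xi_0$,
$$\frac12\left(\mathbb E_{\mu_z}[J_{z'}]+\mathbb E_{\mu_{z'}}[J_z]\right)\ge\frac{\ln(1/\xi)}{192}-15\sqrt\xi\ge\frac{\ln(1/\xi)}{200}.$$
Finally, sum over the $N(N-1)/2$ pairs. By (a), the left-hand sides add up to at most $N(r+1)\theta/2$. ∎

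## 5 Optimality for Partial Fairness and for DP

### 5.1 Partial Fairness

Let $q>\max\{2^\kappa,N,3\}$ be prime, and let $Z=\{0,\dots,N-1\}\subseteq\mathbb F_q$. The functionality $\mathcal F_N$ takes $D_1,D_2\in\mathbb F_q^3$ and computes $(s,w,t)=D_1+D_2$. It outputs $s$ if $s\in Z$ and $t=w^3+sw$, and a special symbol $*$ otherwise. It has $N+1$ possible outputs. The check is the manipulation-detection code of [5].

**Theorem 2.** *For every $N\ge2$ and every $p$ above an absolute constant, any $1/p$-secure protocol for $\mathcal F_N$ has $\Omega(Np\log p)$ rounds. This holds even if security is required only against fail-stop adversaries.*

*Proof.* Under $\mu_z$, choose $w$ and $D_1$ uniformly and set $D_2=(z,w,w^3+zw)-D_1$. Let $\mu_{zz'}=\frac12(\mu_z+\mu_{z'})$. In all cases, each party's input is uniform and independent of $(s,w)$.

An ideal adversary either aborts or adds an offset $(e_1,e_2,e_3)$ to its input, and this choice is independent of $(s,w)$. The check passes only if
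$$3e_2w^2+(3e_2^2+e_1)w+(e_2^3+se_2+e_1e_2-e_3)=0.$$
For a nonzero offset, the left-hand side is a nonzero polynomial in $w$ of degree at most two. So, except with probability $2/q$, the ideal public output is $s$ if the adversary submits its true input, and lies in $\{\bot,*\}$ otherwise.

Hence the ideal output lies in $Z\setminus\{z\}$ with probability at most $2/q$ under $\mu_z$. Under $\mu_{zz'}$, the probabilities of $z$ and $z'$ differ by at most $2/q$. In the real execution these bounds become $1/p+\mathrm{negl}$ and $2/p+\mathrm{negl}$.

Take $\theta=\xi=3/p$ in Proposition 1. We have just shown (c). Condition (a) follows for $i\le r-2$ from the adversary that stops at time $i+1$, and for $i\ge r-1$ from correctness. Correctness also gives (b), and (d) holds by definition. ∎

### 5.2 Differentially Private Selection

A protocol might protect its public output without being partially fair. We now show that, for selection, this saves no rounds.

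Let $Z=\mathbb Z_N$. The parties hold $D_1,D_2\in Z^n$, which are additive shares of a list $V=D_1+D_2$ of $n$ votes. A record is one coordinate of $D_1$ or $D_2$. Let $n_z$ be the number of votes for $z$.

The *permute-and-flip* mechanism $\mathrm{PF}_\varepsilon$ visits the candidates in uniformly random order. It accepts $z$ with probability $\exp(-\frac\varepsilon2(\max_w n_w-n_z))$ and outputs the first candidate accepted. It is $(\varepsilon,0)$-DP [11].

**Theorem 3.** *There is a constant $c>0$ with the following property. Let $N\ge2$, $0<\varepsilon\le1$, $0<\gamma<1$, $\eta\ge0$ and $\delta>0$, with $\eta+\delta\le c\gamma$. Let $n\ge\max\{4,(4/\varepsilon)\ln(N/\delta)\}$ be even. Consider an $r$-round protocol that is $\delta$-correct and $\delta$-private for $\mathrm{PF}_\varepsilon$.*

*Suppose that $\mathrm{Out}^{\mathcal A}_{\ne\bot}$ is $(\varepsilon+\eta,\delta)$-DP with respect to the entire database for every PPT fail-stop $\mathcal A$ with abort probability at most $\gamma$. Then*
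$$r=\Omega\left(\frac{N\gamma}{\delta}\log\frac{\gamma}{\eta+\delta}\right).$$

*Proof.* Let $V_z$ consist of $n$ votes for $z$, and let $V_{zz'}$ consist of $n/2$ votes each for $z$ and $z'$. Let $\mu_z$ and $\mu_{zz'}$ be uniformly random sharings of these lists, so that each party's input is always uniform. We verify the conditions of Proposition 1 with
$$\theta=34\delta/\gamma,\qquad\xi=74(\eta+\delta)/\gamma.$$

Candidates that trail the leader by at least $n/2$ votes are output with total probability at most $Ne^{-\varepsilon n/4}\le\delta$. So $\mathrm{PF}_\varepsilon(V_z)$ is within distance $\delta$ of the constant $z$. By symmetry, $\mathrm{PF}_\varepsilon(V_{zz'})$ is within distance $\delta$ of uniform on $\{z,z'\}$. Correctness now gives (b) with error $2\delta$, and privacy gives (d) with error $4\delta$.

For (a) and (c), fix a PPT fail-stop adversary $\mathcal B$ corrupting $P_b$, and an input $(D_1,D_2)$ with sum $V$. Define $\mathcal A$ as follows. If its input is exactly $D_b$, it runs $\mathcal B$ with probability $\gamma/2$. In all other cases it is honest. Its abort probability is at most $\gamma/2+\delta\le\gamma$. Let $Q$ be the law of $\mathrm{Out}^{\mathcal A}_{\ne\bot}$ on $(D_1,D_2)$.

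Any list $V'$ differing from $V$ in one vote can be reached by changing one record of $D_b$. On that input $\mathcal A$ is honest, so by Fact 2 its conditioned output is within distance $\delta$ of $\mathrm{PF}_\varepsilon(V')$. Since $e^{\varepsilon+\eta}<8$, the DP guarantee gives
$$Q(S)\le e^{\varepsilon+\eta}\,\mathbb P(\mathrm{PF}_\varepsilon(V')\in S)+9\delta\qquad\text{for all }S\subseteq Z.\tag{3}$$

*Condition (a).* Let $V=V_z$. In any adjacent list, all other candidates trail $z$ by at least $n-2\ge n/2$. By (3), $Q(Z\setminus\{z\})\le17\delta$. Removing the conditioning cannot increase this probability, so
$$\mathbb P(\mathrm{Out}^{\mathcal B}\in Z\setminus\{z\})\le34\delta/\gamma=\theta.$$
Let $\mathcal B$ stop at time $i+1$ and average over sharings. This gives (a) for $i\le r-2$. For $i\ge r-1$, the probability is at most $2\delta$ by correctness.

*Condition (c).* Let $V=V_{zz'}$, and obtain $V'$ by moving one vote from $z$ to $z'$. On $V'$, candidate $z'$ is always accepted. So $z$ is output only if it precedes $z'$ and is accepted, which has probability $e^{-\varepsilon}/2$. By (3),
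$$Q(z)\le e^\eta/2+9\delta,\qquad Q(Z\setminus\{z,z'\})\le17\delta.$$
Therefore
$$Q(z)-Q(z')=2Q(z)-1+Q(Z\setminus\{z,z'\})\le2\eta+35\delta.$$
The same holds with $z$ and $z'$ exchanged, and removing the conditioning only shrinks the difference.

In an honest run, the probabilities of $z$ and $z'$ differ by at most $2\delta$. Since $\mathcal A$ runs $\mathcal B$ with probability $\gamma/2$ and is otherwise honest,
$$\left|\mathbb P(\mathrm{Out}^{\mathcal B}=z)-\mathbb P(\mathrm{Out}^{\mathcal B}=z')\right|\le\frac2\gamma(2\eta+37\delta)\le\xi.$$
Averaging over sharings gives (c). For small enough $c$ we have $\xi\le\xi_0$, and Proposition 1 proves the theorem. ∎

**Corollary 2.** *In the setting of Theorem 3, let $\gamma=1/2$ and $\eta=0$, and let $N$, $n$ and $1/\delta$ be polynomially bounded. Under Assumption 1, the least number of rounds of a protocol meeting the conditions of that theorem is $\Theta((N/\delta)\log(1/\delta))$.*

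*Proof.* The lower bound is Theorem 3. For the upper bound, sample $\mathrm{PF}_\varepsilon$ with negligible error and apply Theorem 1 and Corollary 1 with $p=\lceil16/\delta\rceil$. ∎
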